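# A Sharp Bound on the Total Variation of Local Solutions of Regular Parametric Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solutions of a parametric mathematical program with complementarity constraints (MPCC) can jump even under the linear independence and strong second order conditions that make solutions of a nonlinear program (NLP) Lipschitz. We show that Lipschitz stability survives as a bound on total variation. Near a stationary point where these two conditions hold, local minimizers can be followed along any parameter path so that the distance they travel, jumps included, is at most $C_0\kappa 2^c$ times the length of the path. Here $C_0$ is an absolute constant, $\kappa$ is an explicit Lipschitz constant for the NLP branches, and $c$ is the number of biactive complementarity pairs. The factor $2^c$ is optimal up to an absolute constant. Under the same conditions we obtain an implicit function theorem for weakly coupled problems, and a random selection of local minimizers that is Lipschitz in expectation. No form of strict complementarity is assumed.

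## 1 Introduction

This paper asks how far a solution of the parametric MPCC

$$\begin{array}{ll} \underset{z}{\text{Minimize}} & f(z,p) \\ \text{subject to} & g(z,p) \le 0, \quad h(z,p) = 0 \\ & G(z,p) \ge 0, \quad H(z,p) \ge 0, \quad G(z,p)^T H(z,p) = 0 \end{array} \qquad (P(p))$$

has to move when the parameter moves. Here $z\in\mathbb R^{n_1}$, $p\in\mathbb R^{n_2}$, the maps $G$ and $H$ take values in $\mathbb R^m$, and all functions are twice continuously differentiable. Near a feasible point $\bar z$ of $(P(\bar p))$, the problem decomposes into $2^c$ nonlinear programs, its branches, where $c$ counts the indices $i$ with $G_i(\bar z,\bar p)=H_i(\bar z,\bar p)=0$.

For a single NLP the answer is classical. Under the linear independence constraint qualification (LICQ) and the strong second order sufficient condition (SSOSC), the local solution is a Lipschitz function of $p$ [14]. Hu and Ralph [7] examined what remains under the corresponding conditions MPCC-LICQ and MPCC-SSOSC. They found that the gradient of the optimal value is the classical one, that its second order directional derivatives involve a minimum over branches, and that solutions behave badly. In [7, Example 12] the global solution jumps by an amount of order $1/k$ at $p=1/k$, so it has infinite variation on every interval $[0,\varepsilon]$. Local minimizers need not admit a continuous selection either; see Example 15.

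Our main result is that local minimizers can nevertheless be followed at bounded cost. Let $\bar z$ be a B-stationary point of $(P(\bar p))$ at which MPCC-LICQ and MPCC-SSOSC hold. For every path $p(\cdot)$ of bounded variation near $\bar p$, there are strict local minimizers $z(t)$ of $(P(p(t)))$ near $\bar z$ such that

$$\operatorname{Var} z(\cdot)\ \le\ C_0\,\kappa\,2^c\,\operatorname{Var} p(\cdot). \tag{1}$$

The constant $C_0$ is absolute, and $\kappa$ is a Lipschitz constant for the solutions of the individual branches, defined in Section 2. For a sequence of parameters, the bound is achieved without knowledge of future parameters. One starts at the best solution near $\bar z$, follows the current branch, and pivots to adjacent branches, in any order, whenever local optimality is lost (Theorem 9).

The reason goes back to the observation in [7] that branches with a common solution have a common value gradient. If two branch solutions are at distance $d$, the difference of their values changes at rate $O(d)$, whereas a pivot from one to the other lowers the objective by an amount of order at least $d^2$. Repeated jumps of size $d$ must therefore be paid for by parameter movements proportional to $d$. The work lies in controlling cycles through many branches on many scales at once. We do this in Section 3, for general descent methods on a union of $N$ convex sets on each of which the objective is strongly convex. The resulting bound is linear in $N$.

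Sections 4 and 5 contain two further results under MPCC-LICQ and MPCC-SSOSC.

- If $\Phi$ takes values near $\bar p$ and has Lipschitz constant less than $(C_0\kappa2^c)^{-1}$, then some $z$ near $\bar z$ is a local minimizer of $(P(\Phi(z)))$.
- There is a random selection of local minimizers with $\mathbb E\|z(p)-z(q)\|\le 60\,\kappa\, 2^{5c}\|p-q\|$ for all $p,q$ near $\bar p$. We do not claim that the exponent $5$ is best possible.

Section 6 shows that the factor $2^c$ is optimal, up to an absolute constant, both in (1) and in the condition on $\Phi$. Thus the number of branches, which enters [7] as the number of terms in a formula, is also the worst-case factor by which complementarity amplifies the sensitivity of solutions. We also show that (1) can fail, with any constant, when MPCC-LICQ is dropped.

Scheel and Scholtes [15, Theorem 11] obtain a locally unique solution under upper level strict complementarity. Nurkanović, Pozharskiy and Diehl [13] obtain local uniqueness when each biactive pair has at least one positive multiplier. They also analyse jumps and give conditions under which a path-following scheme has uniformly bounded error. Gfrerer and Klatte [4] prove upper Lipschitz estimates under weaker assumptions, and Guo, Lin, Ye and Zhang [5] extend the first order results of [7]. An upper Lipschitz estimate compares perturbed solutions with $\bar z$. It bounds each jump by a multiple of $\|p-\bar p\|$, but it does not control the sum of the jumps.

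In time-varying optimization, path-length bounds are standard for strongly convex problems [12]. The nonconvex tracking results of [3, 16] follow a Lipschitz solution trajectory, which need not exist here, and Hallak [6] studies regret defined through stationarity measures. For fixed $p$, finite length of descent sequences is known from the Kurdyka–Łojasiewicz theory [1]. That theory does not supply constants that stay uniform as branch solutions collide and separate. We know of no earlier bound of the form (1) that allows jumps.

## 2 Branch solutions and a normal form

All norms are Euclidean. Let $\mathcal J$ be the family of sets $J\subset\{1,\dots,m\}$ such that $G_i(\bar z,\bar p)=0$ for $i\in J$ and $H_i(\bar z,\bar p)=0$ for $i\notin J$. Then $|\mathcal J|=2^c$. The branch associated with $J$ is

$$\begin{array}{ll} \underset{z}{\text{Minimize}} & f(z,p) \\ \text{subject to} & g(z,p) \le 0,\quad h(z,p) = 0 \\ & G_i(z,p) = 0,\quad H_i(z,p) \ge 0,\quad i \in J \\ & G_i(z,p) \ge 0,\quad H_i(z,p) = 0,\quad i \notin J. \end{array} \qquad (NLP_J(p))$$

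All branches have the Lagrangian $\mathbb L=f+\lambda^Tg+\mu^Th-\xi^TG-\eta^TH$.

**Definition 1** *A feasible point $\bar z$ is B-stationary if it is a KKT point of $(NLP_J(\bar p))$ for each $J\in\mathcal J$. MPCC-LICQ holds if the $z$-gradients of those components of $g,h,G,H$ that vanish at $(\bar z,\bar p)$ are linearly independent. In that case the branches share a unique multiplier $(\bar\lambda,\bar\mu,\bar\xi,\bar\eta)$ at a B-stationary point.*

*MPCC-SSOSC holds if, for each $J\in\mathcal J$, the matrix $\nabla^2_{zz}\mathbb L$ at this point and multiplier is positive definite on the subspace orthogonal to the gradients of the equality constraints of $(NLP_J(\bar p))$ and of its inequality constraints with positive multiplier.*

**Regularity Assumption:** $\bar z$ is a B-stationary point of $(P(\bar p))$ at which MPCC-LICQ and MPCC-SSOSC hold.

This is the hypothesis of [7, Theorem 6]. We use it to reduce $(P(p))$ to the minimization of a function $\varphi(\cdot,p)$ over a fixed set $Z$ of the following kind.

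**Convex Pieces Assumption:** $Z$ is the union of $N$ nonempty closed convex sets $Z_J$ in a Euclidean space, and $O$ is a convex set of parameters. Each $\varphi(\cdot,p)$, $p\in O$, is continuously differentiable near the convex hull of $Z$. There are $\sigma,\ell>0$ such that, for all $p,q\in O$ and all $J$,

$$\varphi(v,p)\ge\varphi(u,p)+\nabla_u\varphi(u,p)^T(v-u)+\tfrac\sigma2\|v-u\|^2\qquad (u,v\in Z_J), \tag{2}$$

$$\|\nabla_u\varphi(u,p)-\nabla_u\varphi(u,q)\|\le\ell\|p-q\|\qquad (u\in\operatorname{conv}Z). \tag{3}$$

Under this assumption $\varphi(\cdot,p)$ has a unique minimizer $u_J(p)$ on $Z_J$. Let $W_J(p)$ be the minimum value. From (2) and (3) we get

$$\varphi(v,p)\ge W_J(p)+\tfrac\sigma2\|v-u_J(p)\|^2\qquad(v\in Z_J), \tag{4}$$

$$\big|[\varphi(u,p)-\varphi(v,p)]-[\varphi(u,q)-\varphi(v,q)]\big|\le\ell\|p-q\|\,\|u-v\|\qquad(u,v\in Z). \tag{5}$$

Adding (4) at $p$ and at $q$, and then applying (5), gives

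$$\|u_J(p)-u_J(q)\|\le(\ell/\sigma)\|p-q\|. \tag{6}$$

The pieces are closed and finite in number. Hence $u\in Z$ is a local minimizer of $\varphi(\cdot,p)$ on $Z$ if and only if $u=u_K(p)$ for every $K$ with $u\in Z_K$. By (4), every local minimizer is strict.

**Definition 2** *A normal form of $(P(p))$ at $(\bar z,\bar p)$ with constants $(\sigma,\ell,L)$ consists of closed convex neighborhoods $U$ of $0\in\mathbb R^{n_1}$ and $O$ of $\bar p$, an open neighborhood $\mathcal N$ of $\bar z$, closed convex sets $Z_J\subset U$ for $J\in\mathcal J$, and a map $\zeta$ with $\zeta(0,\bar p)=\bar z$, such that the following hold.*

a) *For $p\in O$, the map $\zeta(\cdot,p)$ is a homeomorphism of $U$ onto a set containing $\mathcal N$. For $u\in U$, the point $\zeta(u,p)$ is feasible for $(NLP_J(p))$ exactly when $u\in Z_J$, and feasible for $(P(p))$ exactly when $u\in Z=\bigcup_JZ_J$.*

b) *$\|\zeta(u,p)-\zeta(v,q)\|\le L(\|u-v\|+\|p-q\|)$ on $U\times O$.*

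c) *The function $\varphi(u,p)=f(\zeta(u,p),p)$ satisfies the Convex Pieces Assumption with constants $\sigma,\ell$.*

d) *$u_J(\bar p)=0$ and $z_J(p):=\zeta(u_J(p),p)\in\mathcal N$ for all $J\in\mathcal J$ and $p\in O$.*

**Proposition 3** *Under the Regularity Assumption, a normal form exists.*

The use of active constraints as coordinates is standard; see [9]. One further substitution makes the objective strongly convex on each branch. The proof is in the Appendix.

Given a normal form, put

$$\kappa=L(1+\ell/\sigma).$$

By (6), each branch solution $z_J(\cdot)$ is Lipschitz on $O$ with constant $\kappa$. Let $\mathbb S_{\rm loc}(p)$ be the set of local minimizers of $(P(p))$ in $\mathcal N$. It is the image under $\zeta(\cdot,p)$ of the set of local minimizers of $\varphi(\cdot,p)$ on $Z$. It is therefore finite and nonempty, and its members are strict local minimizers. The optimal value of $(P(p))$ over $\mathcal N$ is $\mathbb W(p)=\min_JW_J(p)$.

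## 3 Length of descent sequences

Only the Convex Pieces Assumption is used in this section. The next definition adapts the sufficient decrease and relative error conditions of [1] to a moving parameter.

**Definition 4** *Let $\gamma>0$ and $\beta\ge0$. Points $(u_k,p_k)\in Z\times O$, $k=0,\dots,n$, form a descent sequence if, for each $k\ge1$,*

$$\varphi(u_k,p_k)\le\varphi(u_{k-1},p_k)-\gamma\|u_k-u_{k-1}\|^2, \tag{7}$$

*and there are a piece $Z_{J_k}$ containing $u_k$ and a vector $w_k$ such that*

$$\|w_k\|\le\beta\|u_k-u_{k-1}\|,\qquad(\nabla_u\varphi(u_k,p_k)-w_k)^T(v-u_k)\ge0\quad\text{for all }v\in Z_{J_k}. \tag{8}$$

We need an elementary fact about finite metric spaces, which is proved in the Appendix. By a *scale* we mean a number $a=2^j$ with $j\in\mathbb Z$.

**Proposition 5** *Let $X$ be a nonempty metric space with at most $N$ points, and let $R\ge1$. There are subsets $X(a)$, one for each scale $a$, such that every point of $X$ is within $a/8$ of $X(a)$ and*

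$$\sum_a\chi(a)\le2N\lceil\log_2(16R)\rceil.$$

*Here $\chi(a)$ is the number of crowded points of $X(a)$, meaning those within $Ra$ of another point of $X(a)$.*

**Theorem 6** *Under the Convex Pieces Assumption, let $(u_k,p_k)$, $k=0,\dots,n$, be a descent sequence. Put $\theta=\min\{\sigma,\gamma\}$ and $\Delta=\varphi(u_0,p_0)-\min_{Z}\varphi(\cdot,p_0)$. Then*

$$\sum_{k=1}^n\|u_k-u_{k-1}\|\le C\left(N\,\frac{\ell}{\theta}\sum_{k=1}^n\|p_k-p_{k-1}\|+\sqrt{\frac{N\Delta}{\theta}}\right), \tag{9}$$

*where $C$ depends only on $\beta/\theta$.*

**Proof** After dividing $\varphi$ by $\theta$, we may assume that (2) and (7) hold with $\sigma=\gamma=1$. Increase $\beta$ to a positive integer and set

$$M=(64\beta)^2,\qquad R=400\beta,\qquad\varepsilon=\frac1{8M}.$$

Below, $C$ denotes constants that depend only on $\beta$.

Join $p_0,\dots,p_n$ by segments, and parametrize this path by a time $t\in[0,T]$ equal to $\ell$ times arc length. Let $t_k$ be the time of $p_k$. Write $\varphi_t$ and $u_J(t)$ for the objective and the branch solutions at time $t$. We have to bound the length of the sequence by $C(NT+\sqrt{N\Delta})$.

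*Step 1: a metric that records values.* Define a metric on $Z$ by

$$D_t(u,v)=\max\big\{\|u-v\|,\ |\varphi_t(u)-\varphi_t(v)|^{1/2}\big\}.$$

By (5), $|\varphi_{t'}(u)-\varphi_{t'}(v)|\le D_t(u,v)^2+|t-t'|D_t(u,v)$. Hence $|D_t-D_{t'}|\le|t-t'|$. By (5), (6) and the optimality of $u_J(t')$ at time $t'$, we also have

$$0\le\varphi_t(u_J(t'))-\varphi_t(u_J(t))\le|t-t'|^2.$$

Thus $D_t(u_J(t'),u_J(t))\le|t-t'|$.

Let $e_k=(\varphi_{t_k}(u_{k-1})-\varphi_{t_k}(u_k))^{1/2}$. By (7),

$$\|u_k-u_{k-1}\|\le e_k=D_{t_k}(u_{k-1},u_k).$$

With $d=\|u_k-u_{J_k}(t_k)\|$, inequalities (2), (4) and (8) give

$$\tfrac12d^2\le\varphi_{t_k}(u_k)-\varphi_{t_k}(u_{J_k}(t_k))\le\|w_k\|d-\tfrac12d^2.$$

It follows that $D_{t_k}(u_k,u_{J_k}(t_k))\le\|w_k\|\le\beta e_k$. Consequently, for every $t$,

$$D_t(u_{k-1},u_k)\le e_k+|t-t_k|,\qquad D_t(u_k,u_{J_k}(t))\le\beta e_k+2|t-t_k|. \tag{10}$$

For $k<k'$ put

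$$E(k,k')=\sum_{j=k+1}^{k'}e_j^2,\qquad r(k,k')=\max_{k\le j\le k'}\|u_j-u_k\|.$$

By (5), the quantity $\varphi_{t_j}(u_j)-\varphi_{t_j}(u_k)$ increases by at most $(t_j-t_{j-1})r(k,k')-e_j^2$ as the index passes from $j-1$ to $j$. Summation gives

$$E(k,k')\le\varphi_{t_{k'}}(u_k)-\varphi_{t_{k'}}(u_{k'})+(t_{k'}-t_k)\,r(k,k'). \tag{11}$$

For each $t$, apply Proposition 5 to the set of points $u_J(t)$ with the metric $D_t$. This yields sets $X(a,t)$, with $\chi(a,t)$ crowded points, such that

$$\sum_a\chi(a,t)\le CN. \tag{12}$$

*Step 2: the radius of an excursion.* We claim that if $a$ is a scale and $|t-t_j|\le a$ for $k\le j\le k'$, then

$$r(k,k')\le11\beta\Big(a\,(\chi(a,t)+1)+\frac{E(k,k')}{a}\Big). \tag{13}$$

Write $E=E(k,k')$. Call a step $j\in\{k+1,\dots,k'\}$ short if $e_j\le a$, and long otherwise. There are at most $E/a^2$ long steps, and their total length is at most $E/a$.

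For a short step $j$, (10) provides $y_j\in X(a,t)$ with $D_t(u_j,y_j)\le\beta a+2a+a/8\le4\beta a$. The segment $[u_{j-1},u_j]$ then lies in the Euclidean ball of radius $5\beta a$ about $y_j$. For two consecutive short steps, $D_t(y_{j-1},y_j)\le10\beta a\le Ra$. Within a run of consecutive short steps, the points $y_j$ are therefore either all crowded or all equal. There are at most $1+E/a^2$ maximal runs, so at most $\chi(a,t)+1+E/a^2$ distinct points $y_j$ occur.

The function $u\mapsto\|u-u_k\|$ maps the polygonal line through $u_k,\dots,u_{k'}$ onto $[0,r(k,k')]$. Each of the above balls has an image of length at most $10\beta a$, and the long steps contribute at most $E/a$. This proves (13).

As a first consequence, the total $E_*=E(0,n)$ satisfies

$$E_*\le2\Delta+CNT^2. \tag{14}$$

Indeed, (11) and (5) give $E_*\le\Delta+2T\,r(0,n)$, which settles the case $T=0$. If $T>0$, apply (13) with the scale $a\in[44\beta T,88\beta T)$. This gives $E_*\le\Delta+22\beta Ta(N+1)+E_*/2$, and (14) follows.

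*Step 3: blocks and windows.* Divide the steps into consecutive blocks of $M$, so that block $i$ consists of steps $(i-1)M+1,\dots,iM$. Let $s_i=E((i-1)M,iM)^{1/2}$. Block $i$ has length at most $\sqrt M s_i$. The first block and any incomplete last block each have length at most $\sqrt{ME_*}$, which is acceptable by (14).

The blocks with $i\ge2$ and $s_i<s_{i-1}/2$ contribute at most half of $\sum_is_i$. It therefore suffices to bound the sum of $s_i$ over blocks with $i\ge2$, $s_i>0$ and $s_i\ge s_{i-1}/2$.

Give such a block the scale $a$ for which $a\le s_i<2a$. Call it *essential* if $t_{iM}-t_{(i-2)M}\le\varepsilon a$. The blocks that fail this test contribute at most

$$\frac2\varepsilon\sum_i\big(t_{iM}-t_{(i-2)M}\big)\le\frac{4T}\varepsilon.$$

Only the essential blocks remain.

For each scale $a$, partition $[0,T]$ into $\max\{1,\lceil T/(\varepsilon a)\rceil\}$ intervals of equal length, called windows. Assign an essential block $i$ of scale $a$ to the window containing $t_{iM}$. Let $\nu(a,t)$ be the number of blocks of scale $a$ assigned to the window containing $t$. We will show that

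$$\nu(a,t)\le4\chi(a,t). \tag{15}$$

*Step 4: proof of (15).* Fix $a$ and $t$, write $\chi=\chi(a,t)$, and put $\delta=2\varepsilon a=a/(4M)$. The blocks counted by $\nu(a,t)$, their predecessors and all steps between them occur in a time interval of length at most $\delta$ that contains $t$.

Let $i$ be one of these blocks. Choose a step $k$ of block $i-1$ with the least $e_k$, and call $u_k$ the *entry point* of block $i$. Since $s_{i-1}<4a$, we have $e_k\le4a/\sqrt M=a/(16\beta)$. By (10) there is $y(i)\in X(a,t)$ with

$$D_t(u_k,y(i))\le a/16+2\delta+a/8\le a/4.$$

We check that $y(i)$ is crowded. Let $J=J_{iM}$, and note that

$$\sum_{j=k+1}^{iM}e_j\le\sqrt M(s_{i-1}+s_i)\le384\beta a.$$

Since $u_{iM}\in Z_J$, inequality (5) gives

$$\varphi_t(u_k)-\varphi_t(u_J(t))\ge\varphi_t(u_k)-\varphi_t(u_{iM})\ge\sum_{j=k+1}^{iM}(e_j^2-\delta e_j)\ge a^2-384\beta a\delta\ge a^2/4.$$

Hence $D_t(u_k,u_J(t))\ge a/2$. On the other hand, (10) gives

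$$D_t(u_k,u_J(t))\le384\beta a+2\beta a+(2M+2)\delta\le387\beta a.$$

A point of $X(a,t)$ within $a/8$ of $u_J(t)$ is therefore different from $y(i)$ and within $Ra$ of it. So $y(i)$ is crowded, and in particular $\chi\ge1$.

List the blocks counted by $\nu(a,t)$ in order and keep every second one, starting with the first. At least half remain, and no two of them are adjacent. Suppose that $i<i'$ are retained blocks with $y(i)=y(i')$, and let $u_k,u_{k'}$ be their entry points. Let $b\ge1$ be the number of retained blocks with index in $[i,i')$. All of them lie between $k$ and $k'$, so $E:=E(k,k')\ge ba^2$.

We have $D_{t_{k'}}(u_k,u_{k'})\le a/2+\delta$. With $\tau=t_{k'}-t_k\le\delta$, inequalities (11) and (13) therefore give

$$E\le\frac{a^2}2+11\beta\tau\Big(2a\chi+\frac Ea\Big)\le\frac34E+22\beta\tau a\chi.$$

It follows that $b\le88\beta\tau\chi/a$.

Now take the first retained block $i$ and the last retained block $i'$ with $y(i')=y(i)$. Delete these and the retained blocks between them. This removes $b+1$ blocks, with $b=0$ if $i=i'$. Repeat until none remain. Each round uses a new crowded point, so there are at most $\chi$ rounds. The durations $\tau$ of the rounds sum to at most $\delta$. Hence the number of retained blocks is at most $\chi+88\beta\delta\chi/a\le2\chi$. This proves (15).

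*Step 5: summation over scales.* If $\varepsilon a<T$, the windows of scale $a$ have length at least $\varepsilon a/2$. By (12) and (15), the essential blocks of all such scales contribute at most

$$\sum_{a:\ \varepsilon a<T}2a\cdot\frac2{\varepsilon a}\int_0^T\nu(a,t)\,dt\le CNT.$$

If $\varepsilon a\ge T$, there is only one window. The number of essential blocks of all these scales together is at most $\sum_a\nu(a,0)\le CN$. By the Cauchy–Schwarz inequality and (14), they contribute at most

$$\sqrt{CNE_*}\le C\big(\sqrt{N\Delta}+NT\big).$$

This completes the proof. ■

**Remark 7** Suppose also that $\nabla_u\varphi(\cdot,p)$ is Lipschitz on $\operatorname{conv}Z$ with constant $\Lambda$. Take one projected gradient step for each parameter value, so that $u_k$ is any nearest point of $Z$ to $u_{k-1}-\nabla_u\varphi(u_{k-1},p_k)/(2\Lambda)$. The usual descent estimate gives (7) with $\gamma=\Lambda/2$. The optimality condition for the projection gives (8) with $\beta=3\Lambda$. Thus (9) bounds the length of the iterates, and hence also the sum of the residuals $\|w_k\|$. If the MPCC has affine constraints that do not depend on $p$, and its objective satisfies (2) and (3), this applies globally and in the original variables.

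## 4 Total variation of local optimal solutions

We return to $(P(p))$ under the Regularity Assumption and fix a normal form.

**Definition 8** *A sequence $(p_k,J_k)\in O\times\mathcal J$ is monotone if, for $k\ge1$,*

$$W_{J_k}(p_k)\le W_{J_{k-1}}(p_k)-\tfrac\sigma4\|u_{J_k}(p_k)-u_{J_{k-1}}(p_k)\|^2. \tag{16}$$

*A pivot at $p$ is a change from a branch $J$ to a branch $K$ such that $z_J(p)$ is feasible for $(NLP_K(p))$ and $z_K(p)\ne z_J(p)$. A branch $J$ is stable at $p$ if*

$$W_J(p)\le W_K(p)+\tfrac\sigma4\|u_J(p)-u_K(p)\|^2\quad\text{for all }K\in\mathcal J. \tag{17}$$

Keeping the same branch satisfies (16), and by (4) so does every pivot. A pivot is available exactly when $z_J(p)\notin\mathbb S_{\rm loc}(p)$. Each pivot strictly lowers the objective, so pivoting at a fixed $p$ ends at a local minimizer. These operations do not require knowledge of the normal form.

By (4), no pivot is available from a stable branch. Stability therefore implies local optimality, and unlike local optimality it is preserved under limits in $p$.

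**Theorem 9** *There is an absolute constant $C_0$ with the following property. Let the Regularity Assumption hold, and take a normal form with constants $(\sigma,\ell,L)$.*

1) *For every monotone sequence, the points $z_k=z_{J_k}(p_k)$ satisfy*

$$\sum_k\|z_k-z_{k-1}\|\le C_0\kappa2^c\sum_k\|p_k-p_{k-1}\|+C_0L\sqrt{2^c\Delta/\sigma},$$

*where $\Delta=f(z_0,p_0)-\mathbb W(p_0)$.*

2) *Let $p:[0,1]\to O$ have bounded variation, and let $z_0$ be a global minimizer of $(P(p(0)))$ over $\mathcal N$. Then there is a selection $z(t)\in\mathbb S_{\rm loc}(p(t))$, $t\in[0,1]$, with $z(0)=z_0$ and*

$$\operatorname{Var}z(\cdot)\le C_0\kappa2^c\operatorname{Var}p(\cdot).$$

**Proof** Split the $k$th step into two moves,

$$u_{J_{k-1}}(p_{k-1})\ \to\ u_{J_{k-1}}(p_k)\ \to\ u_{J_k}(p_k),$$

both taken with parameter $p_k$. By (4) and (16), both satisfy (7) with $\gamma=\sigma/4$. Both end at branch solutions, so (8) holds with $\beta=0$. Theorem 6 now applies with $N=2^c$ and an absolute constant. Together with Definition 2 b), it gives part 1).

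For part 2), let $F\subset[0,1]$ be a finite set containing $0$. Visit the parameters $p(t)$, $t\in F$, in order. At each one, keep the current branch and then pivot until a local minimizer is reached. This produces a monotone sequence with $\Delta=0$. By part 1), the chosen local minimizers have variation over $F$ at most $C_0\kappa2^c\operatorname{Var}p(\cdot)$.

Let $A_F$ be the set of elements of $\prod_{t\in[0,1]}\mathbb S_{\rm loc}(p(t))$ that start at $z_0$ and obey this bound over $F$. The product is compact because its factors are finite. Each $A_F$ is closed and nonempty, and $A_{F\cup F'}\subset A_F\cap A_{F'}$. Hence the sets $A_F$ have a common element, which is the required selection. ■

The theorem bounds the distance travelled. It makes no claim about the number of pivots or the cost of computing them.

One use of Lipschitz stability in NLP is to solve problems in which the parameter depends weakly on the solution. The usual contraction argument needs a Lipschitz solution map, but a bound on variation turns out to be enough.

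**Corollary 10** *In the setting of Theorem 9, let $\Phi:\mathcal N\to O$ be Lipschitz with*

$$\vartheta:=C_0\kappa2^c\operatorname{Lip}\Phi<1.$$

*Then there is $z^*\in\mathcal N$ with $z^*\in\mathbb S_{\rm loc}(\Phi(z^*))$ and*

$$\|z^*-\bar z\|\le\frac{C_0\kappa2^c}{1-\vartheta}\,\|\Phi(\bar z)-\bar p\|.$$

**Proof** Start with $p_0=\bar p$, $z_0=\bar z$ and any $J_0\in\mathcal J$. Given $z_{k-1}$, put $p_k=\Phi(z_{k-1})$. Beginning with $J_{k-1}$, repeatedly replace the current branch $J$ by a branch $K$ that violates (17) at $p_k$. The value strictly decreases each time, so a stable branch $J_k$ is reached. Put $z_k=z_{J_k}(p_k)$.

All these moves together form a monotone sequence with $\Delta=0$. Theorem 9 shows that $S_n=\sum_{k\le n}\|z_k-z_{k-1}\|$ satisfies

$$S_n\le C_0\kappa2^c\|\Phi(\bar z)-\bar p\|+\vartheta S_n.$$

Thus $z_k$ converges to a point $z^*$ satisfying the stated estimate, and $p_k$ converges to some $p^*\in O$. Some branch $J$ occurs infinitely often among the $J_k$. It is stable at $p^*$, so $z^*=z_J(p^*)\in\mathbb S_{\rm loc}(p^*)$. By continuity, $p^*=\Phi(z^*)$. ■

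**Remark 11** Consider a game in which each player solves an MPCC whose parameter is a function of the other players' decisions, as in [8]. Suppose each player's problem satisfies the Regularity Assumption at a reference point. Then so does the problem of minimizing the sum of the objectives over the product of the feasible sets. Corollary 10 gives a local Nash equilibrium whenever the coupling map takes values near the reference parameters and has a sufficiently small Lipschitz constant. Global Nash equilibria can fail to exist for arbitrarily weak coupling; see Example 15.

## 5 Selections that are Lipschitz in expectation

The selection in Theorem 9 depends on the path. Randomization gives one selection for all parameters at once. Perturbing scores so that the best candidate seldom changes is the method of Kalai and Vempala [10], and Kumabe and Yoshida [11] use randomization to make graph algorithms Lipschitz. Here the perturbation must also preserve exact local optimality, however close two branch solutions become. We achieve this with the single linkage ultrametric, whose stability is discussed in [2].

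**Theorem 12** *In the setting of Theorem 9, let $0<\varepsilon\le1/4$. There are a random vector $\omega$ and a selection $z(p,\omega)\in\mathbb S_{\rm loc}(p)$ such that, for all $p,q\in O$,*

$$\mathbb E\|z(p,\omega)-z(q,\omega)\|\le\frac{15\,\kappa\,2^{5c}}\varepsilon\|p-q\|.$$

*Moreover, for all $p\in O$ and all $\omega$,*

$$f(z(p,\omega),p)\le\mathbb W(p)+4\varepsilon\frac{\ell^2}\sigma\|p-\bar p\|^2.$$

**Proof** After dividing $f$ by $\sigma$, we may assume $\sigma=1$. Let $N=2^c$ and $d_p(J,K)=\|u_J(p)-u_K(p)\|$. Define

$$\rho_p(J,K)=\min\ \max_i\ d_p(I_{i-1},I_i),$$

where the minimum is over finite chains $J=I_0,\dots,I_r=K$ in $\mathcal J$. Then $\rho_p\le d_p\le N\rho_p$, and $\rho_p(J,K)\le\max\{\rho_p(J,I),\rho_p(I,K)\}$. The latter inequality shows that $\rho_p(J,I)$ and $\rho_p(K,I)$ are either equal or both at most $\rho_p(J,K)$.

Let $\omega_I$, $I\in\mathcal J$, be independent and uniform on $[0,\varepsilon/N]$. Define the scores

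$$S_J(p)=W_J(p)+\sum_{I\in\mathcal J}\omega_I\,\rho_p(J,I)^2.$$

Let $J(p)$ minimize the score, with ties broken in a fixed order, and put $z(p,\omega)=z_{J(p)}(p)$.

Since $|\rho_p(J,I)^2-\rho_p(K,I)^2|\le d_p(J,K)^2$, we have

$$W_{J(p)}(p)\le W_K(p)+\varepsilon\,d_p(J(p),K)^2\quad\text{for all }K.$$

Thus $J(p)$ is stable, and $z(p,\omega)$ is a local minimizer. The bound on its value follows because $d_p\le2\ell\|p-\bar p\|$, by (6) and Definition 2 d).

Now fix $p\ne q$ and let $\delta=\ell\|p-q\|$. By (6), $|\rho_p-\rho_q|\le2\delta$. Consider $J,K$ with $d:=d_p(J,K)\ge\delta$. Optimality gives

$$W_J(p)-W_J(q)\le\varphi(u_J(q),p)-\varphi(u_J(q),q),$$

$$W_K(p)-W_K(q)\ge\varphi(u_K(p),p)-\varphi(u_K(p),q).$$

Subtract these and apply (5), and then repeat with $J$ and $K$ exchanged. We find that $W_J-W_K$ changes by at most $\delta(d+\delta)\le2\delta d$ between $p$ and $q$.

Next consider $\rho(J,I)^2-\rho(K,I)^2$. If $\rho_p(J,I)>d+4\delta$, this difference vanishes at both $p$ and $q$. Otherwise $\rho_p(J,I)$ and $\rho_p(K,I)$ are both at most $d+4\delta$, and the difference changes by at most $8\delta(d+5\delta)\le48\delta d$. Since $\sum_I\omega_I\le1/4$, the difference $S_J-S_K$ changes by at most $14\delta d$.

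If $J(p)=J$ and $J(q)=K$, it follows that $S_J(p)-S_K(p)\in[-14\delta d,0]$. This quantity is affine in $\omega_K$, with slope $\rho_p(J,K)^2\ge d^2/N^2$. Therefore

$$d\cdot\mathbb P\{J(p)=J,\ J(q)=K\}\le14N^3\delta/\varepsilon.$$

Summing over pairs, and allowing for the pairs with $d<\delta$, we obtain

$$\mathbb E\|u_{J(p)}(p)-u_{J(q)}(q)\|\le\delta+\mathbb E\,d_p(J(p),J(q))\le2\delta+14N^5\delta/\varepsilon\le15N^5\delta/\varepsilon.$$

The result follows from Definition 2 b). ■

**Remark 13** Let $c_0$ be the number of biactive pairs with $\bar\xi_i=\bar\eta_i=0$. For the normal form constructed in the Appendix, with $U$ and $O$ small enough, $c$ can be replaced by $c_0$ in part 2) of Theorem 9, in Corollary 10 and in Theorem 12.

To see this, choose a coordinate with positive multiplier from each of the other biactive pairs. The corresponding partial derivatives of $\varphi$ are positive on $U\times O$. Setting these coordinates to zero is a continuous retraction of $Z$ onto a union of $2^{c_0}$ pieces, and it strictly lowers $\varphi$ at every point that it moves. The smaller union therefore has the same local and global minimizers as $Z$, and the proofs apply to it. For $c_0=0$ this recovers a locally unique Lipschitz solution, as in [13].

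## 6 Sharpness and some examples

The lower bounds use repeated folding by the absolute value function. This is a familiar way of producing exponentially many pieces; see [17] for its use in neural networks. The additional point here is to control all local minimizers of the resulting problem.

Each problem in the next theorem has a quadratic objective and only the constraints $x\ge0$, $y\ge0$, $x^Ty=0$, with $x,y\in\mathbb R^c$. Each satisfies the Regularity Assumption at $(\bar z,\bar p)=(0,0)$. Each is also its own normal form, with $\zeta(u,p)=u$ and with $U,\mathcal N,O$ equal to the whole spaces.

**Theorem 14**

1) *For every $c\ge1$ there is such a problem with two parameters and $(\sigma,\ell,L)=(1/4,2,1)$, and there are $p\ne q$ arbitrarily near $0$, such that*

$$\|z-z'\|\ge2^{c-3}\|p-q\|\quad\text{for all }z\in\mathbb S_{\rm loc}(p),\ z'\in\mathbb S_{\rm loc}(q).$$

2) *For every $\alpha>1$ the same holds with $\sigma=(\alpha-1)^2$ and with $(2/\alpha^2)^c/8$ in place of $2^{c-3}$, for a problem whose Hessian on each branch has all its eigenvalues in $[(\alpha-1)^2,(\alpha+1)^2]$.*

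3) *For every $c\ge5$ there is such a problem with three parameters and $(\sigma,\ell,L)=(1/8,2,1)$, and there are affine maps $\Phi$ with $\operatorname{Lip}\Phi\le2^{7-c}$ and $\Phi(0)$ arbitrarily small, such that no $z$ is a local minimizer of $(P(\Phi(z)))$.*

**Proof** Let $a_i,b_i>0$ for $i=1,\dots,c$, with $a_1=1$. Put $s=\delta p_1$ and $\theta=p_2$, where $\delta>0$ is a constant. Define

$$v_i=\frac{x_i-y_i}{a_i},\qquad v_{c+1}=2^{-c}s,\qquad r_i=\frac{x_i+y_i}{a_i}-v_{i+1}-2^{-i}s,$$

$$f=\frac12\sum_{i=1}^c\Big(\frac{r_i}{b_i}\Big)^2-\theta v_1. \tag{18}$$

We take $\delta$ so small that (3) holds with $\ell=2$. The map $(x,y)\mapsto(v_1,\dots,v_c)$ is a homeomorphism of the feasible set onto $\mathbb R^c$, and on the feasible set $r_i=|v_i|-v_{i+1}-2^{-i}s$.

Write $\pi_i=r_i/b_i^2$ and $\pi_0=\theta$. At a local minimizer, variation of $v_i$ gives

$$\pi_i\operatorname{sgn}v_i=\pi_{i-1}\ \text{ if }v_i\ne0,\qquad\pi_i\ge|\pi_{i-1}|\ \text{ if }v_i=0. \tag{19}$$

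We claim that, for $s>0$, conditions (19) imply

$$|\theta|>2^{1-c}s/b_c^2\quad\Longrightarrow\quad v_1\operatorname{sgn}\theta>s. \tag{20}$$

By the symmetry $(v_1,\theta)\mapsto(-v_1,-\theta)$, we may take $\theta>0$. Conditions (19) give $|\pi_i|\ge\theta$ for all $i$. Since $\pi_c\ge-2^{1-c}s/b_c^2>-\theta$, we have $\pi_c>0$.

We now argue by downward induction. Suppose $\pi_i>0$ and $v_{i+1}\ge2^{-i}s$, as is true for $i=c$. Then $|v_i|>2^{1-i}s$, and $\pi_{i-1}$ has the sign of $v_i$. If $v_i$ were negative, we would have $\pi_{i-1}<0$. This is impossible for $i=1$, since $\pi_0=\theta$. It is also impossible for $i\ge2$, since then

$$r_{i-1}=|v_{i-1}|+|v_i|-2^{1-i}s>0.$$

Hence $v_i>2^{1-i}s$ and $\pi_{i-1}>0$. The case $i=1$ proves (20).

Take $p$ and $q$ with the same $s>0$ and with $\theta=\pm2^{2-c}s/b_c^2$. By (20), every local minimizer at one of them has $x_1>s$, while every local minimizer at the other has $x_1=0$. The two solution sets are thus at distance at least

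$$s=2^{c-3}b_c^2\,\|p-q\|,$$

and $s$ can be arbitrarily small.

It remains to choose the weights. At $s=0$, on the linear span of any branch, the map from the $c$ branch coordinates to $(r_i/b_i)_{i\le c}$ is linear and invertible. Its inverse is triangular, with entries $\pm a_ib_j$ for $j\ge i$.

For part 1), take $a_1=b_c=1$ and all other $a_i,b_i$ equal to $c^{-1/2}$. The inverse has norm at most $\|a\|\,\|b\|\le2$, so (2) holds with $\sigma=1/4$.

For part 2), take $a_i=\alpha^{i-1}$ and $b_i=\alpha^{-i}$. The map is then $\alpha I$ plus a signed shift, so its singular values lie in $[\alpha-1,\alpha+1]$.

In both cases the multipliers at the origin are zero and the Regularity Assumption holds.

For part 3), take the chain of part 1) with $c-2$ pairs, and add two pairs $(x',y')$ and $(x'',y'')$. Put $w'=x'-y'$ and $w''=x''-y''$, and let

$$S=(x'+y')+(x''+y''),\qquad D=(x'+y')-(x''+y'').$$

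On the feasible set, $S=|w'|+|w''|$ and $D=|w'|-|w''|$. Replace the term $-\theta v_1$ in (18) by

$$\tfrac12(S-s)^2+\tfrac12(D-v_1)^2-p_2w'-p_3w''.$$

Now write $e=S-s$ and $\theta=D-v_1$. At $s=0$, on the span of a branch,

$$\|z\|^2\le\tfrac12(S^2+D^2)+4\sum_i(r_i/b_i)^2\le8\Big(e^2+\theta^2+\sum_i(r_i/b_i)^2\Big).$$

Thus we may take $\sigma=1/8$, and again $\ell=2$ for small $\delta$.

Fix $s>0$, let $\varepsilon=2^{6-c}\le2$, and set

$$\Phi(z)=(s/\delta,\ -\varepsilon w'',\ \varepsilon w').$$

Its Lipschitz constant is $\sqrt2\,\varepsilon$. Suppose that $z$ is a local minimizer of $(P(\Phi(z)))$. Conditions (19) hold with the present $\theta$. By (20), applied to a chain of $c-2$ pairs,

$$|\theta|\ge\varepsilon s/4\quad\Longrightarrow\quad D\operatorname{sgn}\theta>s,\ \text{ and hence }e>0. \tag{21}$$

Variation of $w'$ and $w''$ gives

$$(e+\theta)\operatorname{sgn}w'=-\varepsilon w''\ \text{ if }w'\ne0,\qquad e+\theta\ge\varepsilon|w''|\ \text{ if }w'=0,$$

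$$(e-\theta)\operatorname{sgn}w''=\varepsilon w'\ \text{ if }w''\ne0,\qquad e-\theta\ge\varepsilon|w'|\ \text{ if }w''=0.$$

Each possible case leads to a contradiction.

- If $w'=w''=0$, these conditions give $e\ge0$, whereas $e=-s$.
- If $w''=0\ne w'$, then $-\theta=e\ge\varepsilon|w'|/2>0$. So $|w'|>s$ and $\theta\le-\varepsilon s/2$. By (21), $D<0$, whereas $D=|w'|$.
- If $w'=0\ne w''$, the same argument gives $\theta\ge\varepsilon s/2$ and $D>0$, whereas $D=-|w''|$.
- If both are nonzero, let $\iota=\operatorname{sgn}(w'w'')$. Then $2\theta=-\iota\varepsilon S$ and $2e=\iota\varepsilon D$. Since $|e|\le S$, we have $S\ge s/2$ and $|\theta|\ge\varepsilon s/4$. By (21), $D$ has sign $-\iota$ and $e>0$. This contradicts $2e=\iota\varepsilon D$. ■

Applied to the segment from $p$ to $q$, part 1) shows that no selection of local minimizers can improve the order $2^c$ in (1). It also shows that the constant in Theorem 12 must grow exponentially in $c$. Part 3) shows that the threshold in Corollary 10 has the right order.

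By part 2), exponential growth persists when the condition number is bounded independently of $c$, provided the bound is large enough. The base tends to $2$ as the bound increases. We have not determined the exact base for a given condition number.

**Example 15** Consider the problem, taken from [15] and [7, Example 13],

$$\text{Minimize }\ (x-p_1)^2+(y-p_2)^2\quad\text{subject to }\ x\ge0,\ y\ge0,\ xy=0.$$

For nonzero $p\ge0$, the local minimizers are $(p_1,0)$ if $p_1>0$ and $(0,p_2)$ if $p_2>0$. Along the segment from $(s,0)$ to $(0,s)$, a continuous selection would have to equal $(p_1,0)$ throughout. It would end at the origin, which is not a local minimizer for $p=(0,s)$. So jumps cannot be avoided in Theorem 9, and randomization cannot be avoided in Theorem 12.

Now let two players solve this problem with parameters $(s+\theta^j,s-\theta^j)$, $j=1,2$, where $s>0$. Write $w^j=x^j-y^j$, and couple the players by $\theta^1=\varepsilon w^2$ and $\theta^2=-\varepsilon w^1$. At a global minimizer, $w^j$ is nonzero, and it has the sign of $\theta^j$ whenever $\theta^j\ne0$. Hence there is no global Nash equilibrium for any $\varepsilon>0$. Remark 11 provides a local one for small $\varepsilon$.

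**Example 16** MPCC-LICQ cannot be dropped, even if the complementarity system has a unique solution that is locally Lipschitz in the other variables. Consider

$$\begin{array}{ll}\underset{w,x,y}{\text{Minimize}}&\tfrac12w^2-x-y\\ \text{subject to}&x-y=p_1w-p_2\\ &x\ge0,\quad y\ge0,\quad xy=0.\end{array}$$

At $\bar p=0$ the origin is the unique solution. The second order condition of Definition 1 holds on both branches for every multiplier, but MPCC-LICQ fails.

The problem amounts to minimizing $\frac12w^2-|p_1w-p_2|$. For $a>0$, its only local minimizer is $w=-a$ at $p=(a,2a^2)$, and $w=a$ at $p=(a,-2a^2)$. The polygonal path through the points $(1/k,\pm2/k^2)$, $k\ge k_0$, ending at the origin, has finite length. Along it, every selection of local minimizers has variation at least $\sum_{k\ge k_0}2/k=\infty$.

## Appendix

**Proof of Proposition 3**

List the functions $-g_i$, $-h_i$, $G_i$, $H_i$ that vanish at $(\bar z,\bar p)$. By MPCC-LICQ, they can be completed by linear functions of $z-\bar z$ to a map $\Psi(z,p)\in\mathbb R^{n_1}$ whose $z$-Jacobian is invertible at $(\bar z,\bar p)$. Let $z=\zeta_0(y,p)$ be the local $C^2$ inverse of $y=\Psi(z,p)$.

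The inactive constraints remain strict near $(\bar z,\bar p)$. In the coordinates $y$, each branch is therefore locally a cone $Y_J$ that does not depend on $p$. It is defined by requiring some coordinates to be zero and some others to be nonnegative. The feasible set of $(P(p))$ is locally the union of these cones.

Let $\pi$ be the vector of multipliers of the listed functions, completed by zeros. With the multipliers in $\mathbb L$ fixed at their reference values,

$$f(\zeta_0(y,\bar p),\bar p)=\mathbb L(\zeta_0(y,\bar p),\bar p)+\pi^Ty.$$

Since $\nabla_z\mathbb L(\bar z,\bar p)=0$, this function has gradient $\pi$ and Hessian $Q=A^T\nabla^2_{zz}\mathbb L\,A$ at $y=0$, where $A$ is the $y$-Jacobian of $\zeta_0$ at $(0,\bar p)$.

By B-stationarity, $\pi_i\ge0$ for each coordinate that is not fixed at zero in $Y_J$. So the form $\sum_i\pi_id_i^2$ is positive semidefinite on the span of $Y_J$. MPCC-SSOSC says that $Q$ is positive definite on the null space of this form within that span. By compactness of the unit sphere, $Q+2M\operatorname{diag}(\pi)$ is positive definite on the span of every $Y_J$ once $M$ is large enough.

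Substitute $y_i=u_i+Mu_i^2$, and put $\zeta(u,p)=\zeta_0(y(u),p)$. Near $0$ this substitution is a diffeomorphism that preserves the sign of each coordinate, and hence each $Y_J$. At $(0,\bar p)$, the function $\varphi(u,p)=f(\zeta(u,p),p)$ has $u$-gradient $\pi$ and $u$-Hessian $Q+2M\operatorname{diag}(\pi)$.

Take small closed balls $U$ and $O$ about $0$ and $\bar p$, and let $Z_J=Y_J\cap U$. Continuity of the second derivatives gives (2), (3) and Definition 2 b). The inverse function theorem gives a), for a suitable $\mathcal N$ and after shrinking $O$. The point $0$ is stationary for $\varphi(\cdot,\bar p)$ on each $Z_J$, so $u_J(\bar p)=0$. By (6), shrinking $O$ once more gives d). ■

**Proof of Proposition 5**

For all sufficiently large $a$, let $X(a)$ be one fixed singleton. Going down through the scales, extend $X(2a)$ to a maximal subset $X(a)$ of $X$ whose pairwise distances exceed $a/8$. By maximality, every point of $X$ is within $a/8$ of $X(a)$.

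Let $k=\lceil\log_2(16R)\rceil$. Distinct points of $X(2^ka)$ are more than $2Ra$ apart. For each crowded point of $X(a)$ that belongs to $X(2^ka)$, choose another point of $X(a)$ within $Ra$ of it. The chosen points are distinct, and none belongs to $X(2^ka)$. Hence

$$\chi(a)\le2\big(|X(a)|-|X(2^ka)|\big).$$

The sum of the right-hand side over all scales telescopes and is at most $2kN$. ■
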